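# Generic Identifiability of the DINA Model under an Arbitrary Latent Dependence Graph

Claude

*Autonomous unpublished manuscript*

**Abstract**

The DINA model is a basic model of cognitive diagnosis. Gu (2023) gave sufficient conditions for its generic identifiability and showed that dependence between the latent attributes can restore identifiability. We determine which patterns of dependence do so. Let the attributes follow a Markov random field on an arbitrary graph $G$. For every complete $\mathbf Q$-matrix that measures each attribute at least twice, we give a necessary and sufficient condition on $(\mathbf Q,G)$ for global generic identifiability. The condition concerns matchings in a bipartite graph and can be checked in polynomial time. For an unrestricted attribute distribution, we also obtain pointwise results. We find the non-identifiable set exactly under the distinctness condition, and we find all $\mathbf Q$-matrices for which dependence alone guarantees identifiability.

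**Keywords:** Blessing of dependence; Cognitive diagnostic model; DINA model; Generic identifiability; Graphical model; $\mathbf Q$-matrix.

## 1 Introduction

Cognitive diagnostic models explain test responses by a few binary latent attributes. In the DINA model (Junker and Sijtsma, 2001), a $\mathbf Q$-matrix lists the attributes that each item requires, and a subject needs all of them to be capable of the item.

Following Xu and Zhang (2016), Gu and Xu (2019) characterized strict identifiability of this model. Generic identifiability (Allman et al., 2009) tolerates an exceptional set of measure zero. Gu and Xu (2021) studied it with an unknown $\mathbf Q$-matrix and settled the case of two attributes. Gu (2023), the closest work to ours, gave sufficient conditions for three families of $\mathbf Q$-matrices and related the exceptional sets to independence of the attributes. Gu (2022) proved a similar *blessing of dependence* when every item measures a single attribute. Lin and Xu (2026) studied identification of the $\mathbf Q$-matrix without single-attribute items.

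These generic results concern an unrestricted attribute distribution. In applications this distribution is often structured, for example by a log-linear model (Xu and von Davier, 2008). A single conditional independence already confines it to a set of measure zero. A generic theorem for the unrestricted model, however sharp, then gives no information.

We make two contributions. First, we give an exact criterion for generic identifiability under every conditional independence graph of the attributes. The complete graph is the setting of Gu (2023), while the empty graph returns the conditions of Gu and Xu (2019). Second, in the unrestricted model, we describe the non-identifiable set exactly for all designs with distinct columns, and we determine when dependence suffices for identifiability.

Section 2 sets up the model and recalls earlier results. Section 3 gives the criterion, Section 4 treats the non-identifiable sets, and Section 5 concludes. The proofs are in the Supplementary Material.

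## 2 Model Setup and Existing Identifiability Results

### 2.1 DINA Model with a Latent Graph

There are $J$ items and $K$ binary attributes $A_k$, indexed by $V=\{1,\dots,K\}$. The binary $J\times K$ matrix $\mathbf Q=(q_{j,k})$ is known and has no zero row. Let $p(Y)$ be the probability that the set of *missing* attributes is $Y\subseteq V$. Given $Y$, the responses $R_1,\dots,R_J$ are independent Bernoulli variables with means
$$
\pi_j(Y)=\begin{cases}g_j,& q_{j,k}=1\text{ for some }k\in Y,\\ c_j=1-s_j,&\text{otherwise.}\end{cases}
$$
Here $g_j$ and $s_j$ are the guessing and slipping parameters. Let $\mathcal T$ be the set of parameters $\theta=(\boldsymbol c,\boldsymbol g,p)$ with $0<g_j<c_j<1$ and $p>0$.

Let $G$ be an undirected graph on $V$ with maximal cliques $C_1,C_2,\dots$. By the Hammersley–Clifford theorem (Lauritzen, 1996), a positive $p$ is Markov with respect to $G$ exactly when
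$$
p(Y)\propto\prod_i\psi_i(Y\cap C_i)\tag{1}
$$
for some positive functions $\psi_i$. Let $\mathcal T_G\subseteq\mathcal T$ be the corresponding submodel, with Lebesgue measure on the item parameters and the log-linear parameters of $p$. For the complete graph, $\mathcal T_G=\mathcal T$.

**Definition 1.** A parameter is *identifiable in $\mathcal T_G$* if no other point of $\mathcal T_G$ gives the same response distribution. The pair $(\mathbf Q,G)$ is *generically identifiable* if almost every point of $\mathcal T_G$ is identifiable in $\mathcal T_G$.

### 2.2 Existing Results

Gu and Xu (2019) proved that the unrestricted model is strictly identifiable if and only if the following three conditions hold.

- **(C)** After reordering the items, the first $K$ rows of $\mathbf Q$ form $\mathbf I_K$.
- **(R)** Every attribute is required by at least three items.
- **(D)** After deleting $\mathbf I_K$, the columns of $\mathbf Q$ are distinct.

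Write **(R2)** for the condition that every attribute is required by at least two items. If (C) or (R2) fails, no point is identifiable in $\mathcal T$ (Gu, 2023, Propositions 1 and 2). Theorems 1–3 of that paper allow certain violations of (R) or (D), provided that a specified submatrix satisfies (C), (R) and (D).

Under (C), let $\mathcal J=\{K+1,\dots,J\}$ and
$$
N(k)=\{j\in\mathcal J:q_{j,k}=1\},\qquad N(Y)=\bigcup_{k\in Y}N(k).
$$
Then (R2) says that the sets $N(k)$ are nonempty, and (D) says that they are distinct.

## 3 Generic Identifiability: A Necessary and Sufficient Condition

### 3.1 The Criterion

An attribute is *simplicial* if its neighbors in $G$ are pairwise adjacent. Equivalently, it lies in exactly one maximal clique. Each simplicial attribute will contribute one unknown, and the following objects index the equations.

**Definition 2.** A *constraint* is a pair $e=(I,T)$ with $I\subseteq V$, $N(I)\subsetneq T\subseteq\mathcal J$ and $|T|\ge2$. Its *order* is $|I|$. A set $Z$ of simplicial attributes *generates* $e$ if $I\cup Z$ is a clique of $G$ and $N(I\cup Z)=T$.

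Write $k\sim e$ if $\{k\}$ generates $e$. This defines a bipartite graph between simplicial attributes and constraints. For a set $B$ of simplicial attributes, let $\Gamma(B)$ be its neighborhood in this graph. Let $\Gamma^*(B)\supseteq\Gamma(B)$ be the set of constraints generated by subsets of $B$. A nonempty $B$ is *critical* if $|\Gamma^*(B)|=|B|$.

**Theorem 1.** *Let $\mathbf Q$ satisfy (C) and (R2), and let $G$ be any graph. Then $(\mathbf Q,G)$ is generically identifiable if and only if both of the following hold.*

- **(M)** *Matching. Every set $B$ of simplicial attributes satisfies $|\Gamma(B)|\ge|B|$.*
- **(U)** *Uniqueness. For every critical set $B$, there is exactly one perfect matching between $B$ and $\Gamma^*(B)$, and every constraint in $\Gamma^*(B)$ has order at most one.*

*If either condition fails, a nonempty open subset of $\mathcal T_G$ consists of non-identifiable parameters.*

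**Remark 1.** The conditions can be checked in polynomial time. For fixed $Z$ in a maximal clique $C_i$, the sets $I\subseteq C_i$ with $N(Z)\not\subseteq N(I)$ are closed under taking subsets. The distinct unions $N(Z)$ can be listed one at a time. Hence $\Gamma(\{k\})$ and $\Gamma^*(B)$ can be listed until $K+1$ members have appeared, and more are never needed.

By Hall's theorem, (M) asks for a matching $\mu$ of all simplicial attributes. Given $\mu$, a set $B$ is critical exactly when $\Gamma^*(B)=\mu(B)$. Start from one attribute and repeatedly add the partners of the constraints in $\Gamma^*(B)$. This reaches either an unmatched constraint or the smallest critical set containing that attribute. Any alternating cycle or constraint of order at least two that violates (U) appears in one of these at most $K$ sets.

### 3.2 Consequences for Particular Graphs

Suppose $G$ is a tree with $K\ge3$. For each leaf $k$ with neighbor $w$, draw an edge between
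$$
(\varnothing,N(k))\quad\text{and}\quad(\{w\},N(k)\cup N(w)),
$$
replacing every endpoint that is not a constraint by one common vertex $*$. Call the result the *leaf multigraph*.

**Corollary 1.** *Let $\mathbf Q$ satisfy (C) and (R2).*

*(a) If $G$ has no edges, generic identifiability is equivalent to (R) and (D).*

*(b) If $G$ has no simplicial vertex, such as a cycle of length at least four, generic identifiability always holds. In particular, $K+1$ items suffice.*

*(c) If $G$ is a tree with $K\ge3$, generic identifiability holds if and only if the leaf multigraph has no cycle. Loops and parallel edges count as cycles.*

*(d) If $G$ is a disjoint union of cliques, then (M) and (U) are also necessary and sufficient for almost every point of $\mathcal T_G$ to be identifiable in the whole of $\mathcal T$.*

**Example 1.** Let $\mathbf Q$ consist of $\mathbf I_3$, two rows $(1,1,0)$ and two rows $(0,0,1)$. By Corollary 1, it is generically identifiable for the path $1-2-3$, but not for the path $1-3-2$ or the empty graph. For the complete graph, $\{1,2\}$ is critical, with constraints $(\varnothing,\{4,5\})$ and $(\{3\},\{4,5,6,7\})$. It has two perfect matchings, so generic identifiability fails. Thus adding edges to the model can both create and destroy identifiability.

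This matrix satisfies the hypotheses of Theorem 3 in Gu (2023), which therefore fails for $K=3$. For that value of $K$, the polynomials defining its exceptional set vanish identically.

**Example 2.** Let $K=6$, and let $G$ have the edges $15,16,56,25,36$. Suppose $N(1)=\dots=N(4)$, and that this set has at least two items and is not contained in $N(5)\cup N(6)$. Then (M) holds, and $\{1,2,3,4\}$ is critical with a unique perfect matching. One of its constraints has $I=\{5,6\}$, so generic identifiability fails. The restriction on orders in (U) is therefore needed.

## 4 Non-identifiable Sets and Blessing of Latent Dependence

We now allow arbitrary attribute distributions and ask which individual parameters are identifiable.

**Theorem 2.** *Let $\mathbf Q$ satisfy (C), (R2) and (D). A parameter is not identifiable in $\mathcal T$ if and only if some attribute $k$ has $N(k)=\{j\}$ and*
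$$
A_k\perp\!\!\!\perp\mathbf A_{-k}\ \big|\ \{A_l=1\text{ for all }l\ne k\text{ with }q_{j,l}=1\}.\tag{2}
$$

Theorems 4 and 5 of Gu (2023) treat such matrices under an additional assumption on a submatrix. With several twice-measured attributes, they give a set outside which identifiability holds. Theorem 2 removes the assumption and gives the exact set.

Call $p$ *fully dependent* if the odds ratio of any two attributes, given any configuration of the others, differs from one.

**Theorem 3.** *Every parameter with fully dependent $p$ is identifiable in $\mathcal T$ if and only if $\mathbf Q$ satisfies (C), (R2) and (D), and no attribute has $N(k)=\{j\}$ for an item $j$ requiring all attributes.*

So dependence can replace a third measurement, but by itself it never compensates for a violation of (D).

## 5 Discussion

Theorem 1 shows how the design and the latent structure share the work of identification. Conditional independence generically identifies the guessing parameter of item $k$ for every non-simplicial attribute $k$. For the other attributes, identifiability is a matching problem.

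The results assume that $\mathbf Q$ and $G$ are known. Conditions (C) and (R2) are necessary for the complete graph, but for other graphs they are hypotheses that we do not claim to be necessary. When (D) fails, Lemma 1 below describes competing parameters by explicit equations, but we have no closed form for the whole non-identifiable set.

# Supplementary Material

We first reduce identifiability to a system in $K$ unknowns. The reduction uses products of shifted responses, which is the $T$-matrix technique of Xu and Zhang (2016) and Gu and Xu (2019). Assume (C) and (R2). Write
$$
W+k=W\cup\{k\},\qquad x^Z=\prod_{k\in Z}x_k,\qquad \Delta_If=\sum_{W\subseteq I}(-1)^{|I\setminus W|}f(W).
$$
Let $V_T=\{k:N(k)\subseteq T\}$ and $\Omega=\{(W,T):T\subseteq\mathcal J,\ W\subseteq V_T\}$. For $u\in\mathbb R^K$, define
$$
F_u(W,T)=\sum_{W\subseteq Y\subseteq V_T}u^{Y\setminus W}p(Y).
$$
By triangularity, the functions $\chi_{I,T}(W,T')=\mathbb 1(I\subseteq W,\ T\subseteq T')$, for $(I,T)\in\Omega$, form a basis of the functions on $\Omega$. When $F_u>0$ on $\Omega$, let $\kappa_u(I,T)$ be the coefficients of $\log F_u$ in this basis.

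Call $u$ a *root* if $F_u>0$ and $\kappa_u(e)=0$ for every constraint $e$. The elements of $\Omega$ that are not constraints are the pairs $(I,N(I))$ and $(\varnothing,\{j\})$. Hence $u$ is a root exactly when $F_u(W,T)=a(W)\tau^T$ for some positive $a$ and $\tau$. In that case $\tau_j=F_u(\varnothing,\{j\})/F_u(\varnothing,\varnothing)$. Using this formula for $\tau$, define $\theta(u)$ by
$$
\begin{gathered}
\bar c_k=c_k,\quad \bar g_k=\frac{g_k-u_kc_k}{1-u_k}\quad(k\in V),\qquad
\bar g_j=g_j,\quad \bar c_j=g_j+\frac{c_j-g_j}{\tau_j}\quad(j\in\mathcal J),\\
\bar p(W)=(1-u)^WF_u(W,\mathcal J).
\end{gathered}\tag{S.1}
$$
The numbers $\bar p(W)$ sum to one, and $\theta(u)=\theta$ exactly when $u=0$.

Call an attribute *detached* if it is independent of the other attributes and is required by exactly two items, neither of which requires anything else.

**Lemma 1.** *(a) If $u$ is a root with all $u_k<g_k/c_k$ and all $\tau_j>(c_j-g_j)/(1-g_j)$, then $\theta(u)$ lies in $\mathcal T$ and has the same response distribution as $\theta$.*

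*(b) If no attribute is detached under $\theta$, then every $\bar\theta\in\mathcal T$ with the same response distribution equals $\theta(u)$ for a root $u$.*

*Proof.* Consider any $\bar\theta$ with $\bar c_k=c_k$ on $V$ and $\bar g_j=g_j$ on $\mathcal J$. Define $u$ and $\tau$ by the first line of (S.1). The $2^J$ functions
$$
\prod_{k\in W}\frac{c_k-R_k}{c_k-g_k}\prod_{k\in V\setminus W}\frac{R_k-\bar g_k}{c_k-\bar g_k}\prod_{j\in\mathcal J\setminus T}\frac{R_j-g_j}{c_j-g_j}\tag{S.2}
$$
form a basis of the functions of the responses. For $(W,T)\notin\Omega$, their means vanish under both parameters. For $(W,T)\in\Omega$, the means under $\theta$ and $\bar\theta$ are the two sides of
$$
F_u(W,T)=\frac{\bar p(W)}{(1-u)^W\,\tau^{\mathcal J\setminus T}}.\tag{S.3}
$$
So the distributions agree exactly when $u$ is a root and $\bar\theta=\theta(u)$. The inequalities in (a) ensure $\theta(u)\in\mathcal T$, which proves (a).

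For (b), it remains to prove $\bar c_k=c_k$ and $\bar g_j=g_j$. The mean of each $R_i$ lies in both $(g_i,c_i)$ and $(\bar g_i,\bar c_i)$, so $g_i<\bar c_i$ and $\bar g_i<c_i$.

Let $j\in N(k)$. Under $\bar\theta$, the product $(R_j-\bar g_j)(R_k-\bar c_k)$ has conditional mean zero given any profile. Multiply it by multi-affine polynomials in the variables $(R_i-g_i)/(c_i-g_i)$, $i\ne j,k$. This shows that, under $\theta$,
$$
\mathbb E[(\pi_j-\bar g_j)(\pi_k-\bar c_k)f]=0
$$
for every function $f$ of the capability indicators of the other items. Taking $f=\mathbb 1(Y\setminus\{k\}=W)$ gives
$$
(g_j-\bar g_j)(g_k-\bar c_k)\,p(W+k)+(\pi_j(W)-\bar g_j)(c_k-\bar c_k)\,p(W)=0.\tag{S.4}
$$
The case $W=\varnothing$ shows that $g_j=\bar g_j$ implies $c_k=\bar c_k$.

Suppose $g_j\ne\bar g_j$. Then $N(k)=\{j\}$, since otherwise we could take $f=\mathbb 1(Y=\{k\})$. If $j$ requires only $k$, then (S.4) makes $p(W+k)/p(W)$ constant, so $k$ is detached. Hence $j$ requires another attribute $l$.

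Using (S.4) for the sets $W\ni l$ gives $c_k>\bar c_k$ and $\mathbb E[(\bar c_k-\pi_k)\mathbb 1(l\in Y)]=0$. By symmetry, $c_l>\bar c_l$. Therefore
$$
\mathbb E[(\bar c_k-R_k)(\bar c_l-R_l)]=(\bar c_l-c_l)\,\mathbb E[\bar c_k-R_k]<0.
$$
Under $\bar\theta$ this mean is positive, a contradiction. ∎

We record two further facts. First, a root satisfies
$$
\sum_{Z\subseteq V_{T'}\setminus V_T}u^Zp(W\cup Z)=\tau^{T'\setminus T}p(W)\qquad(T\subseteq T',\ W\subseteq V_T).\tag{S.5}
$$
Indeed, the invertible map $f\mapsto\sum_{W\subseteq Y\subseteq V_T}u^{Y\setminus W}f(Y)$ sends the two sides to $F_u(W,T')$ and $\tau^{T'\setminus T}F_u(W,T)$.

Second, replace $p(Y)$ by a multiple of $\lambda^{|Y|}p(Y)$ and $u$ by $u/\lambda$. This *tilting* multiplies $F_u$ by a function of $W$, so it preserves roots and $\tau$. It also preserves (1) and all conditional odds ratios. For large $\lambda$, the inequalities of Lemma 1(a) hold if all $g_j=1/2$ and all $c_j$ are slightly larger.

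The next lemma parallels the special role of leaves in noisy tree models (Katiyar et al., 2020).

**Lemma 2.** *For almost every $p$ of the form (1), $\theta(u)\in\mathcal T_G$ implies $u_k=0$ for every non-simplicial $k$.*

*Proof.* Let $a,b$ be non-adjacent neighbors of $k$, and let $U=V\setminus\{a,b,k\}$. Consider the $2\times2$ tables $M_0=(p(U\cup X))$ and $M_1=(p(U\cup X+k))$, indexed by $X\subseteq\{a,b\}$. They have rank one, say $M_r=\alpha_r\beta_r^\top$. The table $(\bar p(U\cup X))$ also has rank one, and it arises from $M_0+u_kM_1$ by invertible row and column operations. Thus
$$
0=\det(M_0+u_kM_1)=u_k\det(\alpha_0,\alpha_1)\det(\beta_0,\beta_1).
$$
Since $ka$ and $kb$ are edges, the last two factors are almost surely nonzero. ∎

Now fix a set $B$ of simplicial attributes and let $u$ vanish outside $B$. The nonempty sets $B_i=B\cap C_i$ partition $B$, and we call them *blocks*. Up to a constant,
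$$
F_u=\prod_iF_i,\qquad F_i(W,T)=\sum_{Z\subseteq(B_i\cap V_T)\setminus W}u^Z\psi_i((W\cap C_i)\cup Z).\tag{S.6}
$$
If $F_u>0$, then every $F_i>0$. To see this, add $(B\setminus B_i)\cap V_T$ to $W$, which leaves $F_i$ unchanged and makes the other factors positive. In particular, $\bar p$ again has the form (1) when all $u_k<1$.

The function $\log F_i$ depends only on $W\cap C_i$ and $B_i\cap V_T$. It is therefore a combination of the functions $\mathbb 1(I\subseteq W,\ Z\subseteq V_T)=\chi_{I,N(I\cup Z)}$ with $I\subseteq C_i$ and $Z\subseteq B_i$. So block $B_i$ contributes to $\kappa_u(e)$ only if $e\in\Gamma^*(B_i)$, and the root equations reduce to
$$
\kappa_u(e)=0,\qquad e\in\Gamma^*(B).\tag{S.7}
$$
For $k\in B_i$, put $r_k(W)=\psi_i(W+k)/\psi_i(W)$ for $W\subseteq C_i\setminus\{k\}$. Up to a function of $W$, the derivative of $\log F_u$ in $u_k$ at zero is $\mathbb 1(N(k)\subseteq T)\,r_k(W\cap C_i\setminus\{k\})$. So the Jacobian $M_B(p)$ of (S.7) at $u=0$ has entries
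$$
M_B(p)_{e,k}=\mathbb 1(k\sim e)\,\Delta_Ir_k,\qquad e=(I,T).\tag{S.8}
$$
A solution of a square system is *regular* if the Jacobian there is nonsingular.

**Lemma 3.** *In each of the following cases, a nonempty open subset of $\mathcal T_G$ is non-identifiable.*

*(a) $M_B(p)$ has a nonzero kernel for every $p$ of the form (1).*

*(b) $B$ is critical, and for some such $p$ the system (S.7) has a solution $u\ne0$ such that $u$ or $0$ is regular.*

*Proof.* (a) Let $v\ne0$ lie in the kernel. For $\theta(tv)\in\mathcal T_G$, equation (S.3) holds up to $O(t^2)$, and the basis (S.2) depends smoothly on $t$. So the response distribution has derivative zero along this curve, whose velocity is nonzero. The parametrization thus has deficient rank everywhere. By the constant rank theorem, its fibers have positive dimension on the open set where its rank is maximal.

(b) If $u$ is regular, tilt so that Lemma 1(a) applies, and use the implicit function theorem. If $0$ is regular, replace $p$ by $p^*\propto F_u(\cdot,\mathcal J)$. The binomial theorem gives $F^*_v(W,T)\propto\tau^{\mathcal J\setminus T}F_{u+v}(W,T)$. Hence $-u$ is a regular solution for $p^*$. ∎

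Finally, we name some features of a block. Put $T_i=N(B_i)$. A subset $Z\subseteq B_i$ *spans* if $N(Z)=T_i$. A single attribute that spans is a *top*, and $L_i$ denotes the set of the other attributes of $B_i$.

A constraint $(I,T)\in\Gamma^*(B)$ is *private* to $B_i$ if $I$ meets $B_i$, and is *shared* if $I\cap B=\varnothing$. All neighbors in $B$ of a private constraint lie in its block. Every nonempty non-spanning $I\subseteq B_i$ gives a private constraint $(I,T_i)$. For $a\in L_i$, write $e_a=(\{a\},T_i)$.

A *wedge* is a block $\{a,b,m\}$ with one top $m$ whose only private constraints are $e_a$ and $e_b$. In a wedge, $\{a,b\}$ spans, and the edges at the private constraints form the path $a,e_b,m,e_a,b$.

## S.1 Proof of Theorem 1: Sufficiency

Assume (M) and (U). By (M), an attribute with $|N(k)|=1$ is not isolated in $G$, so almost surely no attribute is detached. By Lemmas 1 and 2, it suffices to fix a nonempty set $B$ of simplicial attributes and show that the potentials $\psi$ having a root with support exactly $B$ form a null set. Suppose they do not.

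**Step 1: a doubling inequality.** Call the sets $B_i\cap V_T$ *closed*. We claim that
$$
|S'|\ge2|S|+1\quad\text{for closed sets }S\subsetneq S'\subseteq B_i.\tag{S.9}
$$
We may assume $S\ne\varnothing$. Apply (S.5) with $T=N(S)$, $T'=N(S')$ and $W\subseteq S$. The other cliques contribute nonzero factors that do not depend on $W$. So for some constant $\gamma$,
$$
\sum_{Z\subseteq S'\setminus S}u^Z\psi_i(W\cup Z)=\gamma\,\psi_i(W)\qquad(W\subseteq S).\tag{S.10}
$$
Fix $k\in S'\setminus S$. These equations express the $2^{|S|}$ coordinates $\psi_i(W+k)$ through the other coordinates and $|S'\setminus S|+1$ parameters. As the set of such $\psi$ is not null, $|S'\setminus S|\ge2^{|S|}-1$. Also $|S'\setminus S|\ge2$, since otherwise $\psi_i(W+k)/\psi_i(W)$ would be constant in $W$, which is a null event. Together these bounds give (S.9).

**Step 2: the equations are independent.** We show that the left side of (S.7) is a submersion in $\psi$. Let $(I,T)\in\Gamma^*(B_i)$, $S'=B_i\cap V_T$ and $s=\lfloor(|S'|-1)/2\rfloor$. Take any $X$ with
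$$
I\setminus B\subseteq X\subseteq(C_i\setminus B)\cap V_T.
$$
Then $N(X\cup S')=T$. If $Z\subseteq S'$ and $N(X\cup Z)\ne T$, then $Z$ lies in the closed set $B_i\cap V_{N(X\cup Z)}\subsetneq S'$. By (S.9), $|Z|\le s$.

The matrix $\big(u^{Y\setminus Z}\mathbb 1(Z\subseteq Y)\big)$, with $Z,Y\subseteq S'$ and $|Z|\le s<|Y|$, has independent rows $Z$. Indeed, after rescaling, a row relation is a multi-affine polynomial of degree at most $s$ that vanishes at every binary point with more than $s$ ones. These include all points with at most $s$ zeros. Expanding in the variables $1-x_k$ shows that the polynomial is zero.

By varying the coordinates $\psi_i(X\cup Y)$ with $|Y|>s$, we can therefore prescribe the variation of $F_i(X\cup Z,T)$ for all $|Z|\le s$. Each of these coordinates has $N(X\cup Y)=T$. Doing this for every $X$ produces a variation with
$$
\delta\log F_u(W,T)=\mathbb 1(I\subseteq W)\ \text{ if }N(W)\subsetneq T,\qquad
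\delta\log F_u(\cdot,T')=0\ \text{ if }T'\not\supseteq T.
$$
Thus $\delta\kappa_u(I',T)=\mathbb 1(I'=I)$ for constraints $(I',T)$, and $\delta\kappa_u(\cdot,T')=0$ for $T'\not\supseteq T$. These variations form a triangular system, which proves the claim.

The solutions $(\psi,u)$ hence form a manifold of dimension $\dim\psi+|B|-|\Gamma^*(B)|$. Its projection to $\psi$ is not null, so $|\Gamma^*(B)|\le|B|$. By (M), the set $B$ is critical, and (U) applies.

**Step 3: the shape of the blocks.** A block has at most one top, since two tops could exchange partners in the perfect matching. Every pair in a block spans, since no constraint has order two. Hence $e_a$ is adjacent to all of $B_i\setminus\{a\}$.

If $|L_i|\ge3$, three constraints $e_a$ and their partners would induce $K_{3,3}$ minus at most a matching. This graph has at least two perfect matchings, so $|L_i|\le2$. By (S.9), no block has size two. Every block is thus a singleton or a wedge, and in both cases $\Gamma^*(B_i)=\Gamma(B_i)$.

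**Step 4: a contradiction.** Some constraint $e\in\Gamma^*(B)$ has only one neighbor $k$ in $B$, since otherwise there would be an alternating cycle. Only the block of $k$ contributes to $\kappa_u(e)$.

If this block is a singleton, then $\Delta_I\log(1+u_kr_k)=0$ with $|I|\le1$. For $I=\varnothing$ this gives $u_k=0$, contrary to $k\in B$. For $I=\{w\}$ it gives the null event $r_k(\{w\})=r_k(\varnothing)$.

Suppose the block is a wedge $\{a,b,m\}$. For $w\in C_i\setminus B$, both $N(\{a,w\})$ and $N(\{b,w\})$ contain $T_i$, since otherwise $m$ would have a neighbor of order two. So a shared constraint of order one is adjacent to all of the wedge or none of it. The private constraints have two neighbors each. Hence $e$ has order zero. If $k\ne m$, we again get $u_k=0$.

It remains to treat $e=(\varnothing,T_i)$. Let $P(x_a,x_b,x_m)=\sum_{Y\subseteq B_i}\psi_i(Y)x^Y$. Then $\kappa_u(e)=0$ reads
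$$
P(u_a,u_b,u_m)\,P(0,0,0)=P(u_a,0,0)\,P(0,u_b,0).
$$
By (S.10), $P(x,u_b,u_m)=\gamma P(x,0,0)$ for all $x$. Setting $x=u_a$ and then $x=0$ gives $P(0,u_b,u_m)=P(0,u_b,0)$, that is,
$$
\psi_i(\{m\})+u_b\psi_i(\{b,m\})=0.
$$
So $u_b<0$, and by symmetry $u_a<0$. The same equation gives $F_i(\{m\},T_i)=u_aF_i(\{a,m\},T_i)$, which contradicts $F_i>0$. ∎

## S.2 Proof of Theorem 1: Necessity

If (M) fails for $B$, then $M_B(p)$ has fewer than $|B|$ nonzero rows by (S.8), and Lemma 3(a) applies.

So assume (M), and let $B$ be a smallest critical set violating (U). By Hall's theorem there is a perfect matching between $B$ and $\Gamma^*(B)$. Fix one.

No block has size two. Indeed, if $B_i=\{a,b\}$ with $a\in L_i$, then $b$ is the only neighbor of $e_a$, and $e_a\notin\Gamma^*(B\setminus\{b\})$. By (M), deleting $b$ and $e_a$ leaves a smaller critical set violating (U).

**Case 1: some block $B_i$ has two tops $k,l$.** We adapt the construction that Gu and Xu (2019) used for the necessity of (D). By Lemma 3(a), we may assume that $\det M_B$ is not identically zero. By analyticity, it is then nonzero at potentials arbitrarily close to $\psi\equiv1$. At such a point, reset
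$$
\psi_i(W+k+l)=2\psi_i(W+k)-\psi_i(W+l)\qquad(W\subseteq C_i,\ T_i\not\subseteq N(W)).
$$
The new values are still close to one. They do not enter (S.8), because a constraint $(I,T)$ adjacent to $B_i$ has no top in $I$.

Let $u_k=1$ and $u_l=-1/2$, with all other coordinates zero. Then $F_i$ is positive and does not depend on $T$. So $u$ is a root, and Lemma 3(b) applies.

From now on, each block has at most one top. We obtain roots by perturbing a simpler system.

**Lemma 4.** *For each $k\in B_i$, choose a function $\eta_k>-1$ on the subsets of $C_i\setminus B$, with $\eta_k(\varnothing)=0$. Take $\eta_k=0$ if $B_i$ has a private constraint with $I\not\subseteq B$. For each block, choose a multi-affine polynomial $h_i$ in the variables of $C_i$, and let $h_{i,T}$ consist of its terms $x^Y$ with $N(Y)=T$.*

*For $\sigma$ supported in $B$, with $\sigma_k<1$ and $1+\sigma_k\eta_k>0$, consider one equation for each $e=(I,T)\in\Gamma^*(B)$:*
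$$
\begin{cases}
\sum_{k\in B,\,k\sim e}\log(1-\sigma_k)=0,& I=\varnothing,\\
\sum_{k\in B,\,k\sim e}\Delta_I\log(1+\sigma_k\eta_k)=0,& e\text{ shared},\ I\ne\varnothing,\\
\partial^Ih_{i,T}(\sigma)=0,& e\text{ private to }B_i.
\end{cases}\tag{S.11}
$$
*If (S.11) has a nonzero regular solution, then so does (S.7) for some $p$ of the form (1).*

*Proof.* Read $\eta_k(Y)$ as $\eta_k(Y\cap C_i\setminus B)$. Put $u_k=\sigma_k/(1-\sigma_k)$ and
$$
p_\epsilon(Y)\propto\exp\Big(\epsilon\sum_ih_i(\mathbf 1_Y)\Big)\prod_{k\in Y\cap B}(1+\eta_k(Y)).
$$
At $\epsilon=0$, up to a function of $W$,
$$
\log F_u=\sum_{k\in B}\mathbb 1(N(k)\subseteq T)\log\frac{1+\sigma_k\eta_k(W)}{1-\sigma_k}.
$$
This gives the first two lines of (S.11), up to sign, and all private coefficients vanish identically.

At $\epsilon=0$, the sum defining $F_u$ has product weights. Since $h_i$ is multi-affine, the derivative of $\log F_u$ in $\epsilon$ is $\sum_ih_i(z)$, where $z$ is the mean of $\mathbf 1_Y$ under these normalized, possibly signed, weights.

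Consider a constraint $(I,T)$ private to $B_i$. Only $h_i$ contributes to its coefficient, and only arguments $(W,T')$ with $W\subseteq I$ matter. At these arguments $\eta_k(W)=0$ for $k\in B_i$, so
$$
z_k=(1-\sigma_k)\mathbb 1(k\in W)+\sigma_k\mathbb 1(N(k)\subseteq T')\qquad(k\in C_i).
$$
Hence $z^Y=\sum_{I'\subseteq Y}(1-\sigma)^{I'}\sigma^{Y\setminus I'}\chi_{I',N(Y)}$. It follows that $\kappa_u(I,T)/\epsilon$ extends analytically to $\epsilon=0$, with value $(1-\sigma)^I\partial^Ih_{i,T}(\sigma)$. The implicit function theorem completes the proof. ∎

**Case 2: some block is neither a singleton nor a wedge.** Let $B_i'\subseteq B_i$ be the attributes matched to private constraints, and let $B'=\bigcup_iB_i'$. For each block of size at least three, we give a polynomial $h_i$ and a regular solution $v$ of its private equations. The unknowns are the variables of $B_i'$, and all other variables are set to zero.

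*(i) $B_i'$ contains no top.* Then $B_i'=L_i$, the $e_a$ are the only private constraints, and all pairs span. Let $n=|L_i|$.

If $n=2$, the block is a wedge, and we take $h_i=x_ax_b$ and $v=0$. If $n\ge3$, take
$$
h_i=\sum_{Y\subseteq L_i,\,|Y|=2}x^Y-\frac2{n-2}\sum_{Y\subseteq L_i,\,|Y|=3}x^Y.
$$
At $v=\mathbf 1$ the gradient vanishes, and the Hessian $\mathbf I_n-\mathbf 1\mathbf 1^\top$ is nonsingular.

*(ii) $B_i'$ contains the top $m$.* Let $L'=L_i\cap B_i'$. There is exactly one private constraint $(I,T)$ besides the $e_a$ with $a\in L'$. Since each non-spanning pair gives a private constraint, one of the following holds:

- $I=\{a_0\}$ and $L'=L_i\setminus\{a_0\}$;
- $I\not\subseteq B$, $|I\cap B_i|=1$ and $L'=L_i$;
- $I=\{a,b\}$ is a non-spanning pair and $L'=L_i$.

In each case, every pair in $B_i$ other than $I$ spans, and $T=N(I+m)$. In the third case, the constraints $e_a$, $e_b$ and $(I,T)$ are matched outside $\{a,b\}$, so $|L'|\ge4$.

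If $L'=\{b\}$, the block is a wedge, and we take $h_i=x_b(x_{a_0}+x_m)$ and $v=0$.

Otherwise choose $d\in L'\setminus I$. Let $\Lambda$ be the adjacency matrix of a perfect matching on $L'$ if $|L'|$ is even, and of a cycle through $L'$ if $|L'|$ is odd. Choose it so that $I$ is not an edge. It is nonsingular. With $y=(x_a)_{a\in L'}$, take
$$
h_i=x^Ix_m(1-x_d)+\tfrac12\,y^\top\Lambda y-x_m(\Lambda y)_d.
$$
Let $v_d=v_m=1$, with all other coordinates zero. The equation of $(I,T)$ is $x_m(1-x_d)=0$. The other equations are $\Lambda(y-x_m\mathbf 1_{\{d\}})=0$, up to terms vanishing to second order at $v$. So $v$ is a regular solution.

In both (i) and (ii), $v\ne0$ unless the block is a wedge.

We now add the shared equations. If $k$ is matched to a shared constraint $(I,T)$ with $I\ne\varnothing$, take $\eta_k(W)=\mathbb 1(I\subseteq W)$. Otherwise take $\eta_k=0$. When $\sigma_{B'}=0$, the shared equations are triangular in $\sigma_{B\setminus B'}$ and have the regular solution zero.

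For $k\in B'$, replace $x_k$ by $x_k/\delta$ in $h_i$, and use $\sigma_k/\delta$ as the unknown. After rescaling the private equations, the system extends smoothly to $\delta=0$. There it is block triangular, with the regular solution $(0,v)$. For small $\delta>0$, (S.11) therefore has a nonzero regular solution, and Lemmas 4 and 3(b) apply.

In the remaining cases, all blocks are singletons or wedges. For a wedge, the polynomial $h_i=x_ax_b+\beta x_ax_m+\beta'x_bx_m$ gives the private equations
$$
\sigma_b+\beta\sigma_m=0,\qquad \sigma_a+\beta'\sigma_m=0.
$$
Equations can be rescaled, and regular solutions survive small perturbations. So we may take each private equation to be *any* homogeneous linear equation in its two neighbors.

**Case 3: some constraint in $\Gamma^*(B)$ has order at least two.** If $k\sim(I,T)$ and $\varnothing\ne I'\subseteq I$, then $k\sim(I',N(I'+k))$. So there is a constraint $e=(\{w,w'\},T)$ of order two, and it is shared. Let $k$ be its partner, and take
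$$
\eta_k(W)=2\big(2^{|W\cap\{w,w'\}|}-1\big).
$$
Choose the other $\eta_l$ as in Case 2. Let each private equation be $\sigma_l=0$, where $l$ is its partner.

The equation of $e$ is $\log(1+6\sigma_k)-2\log(1+2\sigma_k)=0$, with the regular solution $\sigma_k=1/2$. Every other shared equation of positive order, with partner $l$, is
$$
\log(1+\sigma_l)=0\quad\text{or}\quad\log(1+\sigma_l)+\log(1+2\sigma_k)=0.
$$
Finally, each equation of order zero can be solved for its partner, which occurs in no other equation. This triangular system has a nonzero regular solution, so Lemmas 4 and 3(b) apply.

**Case 4: all orders are at most one.** System (S.11) now has the form
$$
\sum_{k\in B,\,k\sim e}f_e(x_{ke}\sigma_k)=0,
$$
where $f_e(z)=\log(1+z)$ for shared $e$ and $f_e(z)=z$ for private $e$. For order zero, $x_{ke}=-1$. For order one, we may choose the $x_{ke}$ freely in $(-1,\infty)$.

Since (U) fails, there is an alternating cycle. Take a shortest one, $k_1,e_1,\dots,k_r,e_r$, with indices modulo $r$. It has no chord. It contains a shared constraint, because the private edges form paths.

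On the order-one edges outside the cycle, set $x_{ke}=1$ for matching edges and $x_{ke}=0$ for the others. The order-one equations off the cycle then force their partners to vanish. The order-zero equations off the cycle can be solved last, for their partners, which occur nowhere else. It remains to solve the equations on the cycle.

Put $z_t=1/2$ if $e_t$ has order zero, and $z_t=1/4$ otherwise. Define $z_t'$ by $f_{e_t}(z_t)+f_{e_t}(z_t')=0$. We arrange
$$
x_{k_te_t}\sigma_{k_t}=z_t,\qquad x_{k_{t+1}e_t}\sigma_{k_{t+1}}=z_t'.
$$
Each attribute has at most one neighbor of order zero, so the order-zero conditions consistently assign the values $-1/2$ and $1/3$ to some of the $\sigma_{k_t}$. Set the others to $1/2$. The order-one conditions then determine coefficients with $|x_{ke}|\le3/4$.

In the coordinates $\log|\sigma_{k_t}|$, a kernel vector $y$ of the Jacobian satisfies $y_t=(1+z_t)y_{t+1}$ for shared $e_t$, and $y_t=y_{t+1}$ for private $e_t$. The product of these factors exceeds one, so $y=0$. The solution is regular and nonzero, and Lemmas 4 and 3(b) complete the proof. ∎

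## S.3 Proof of Corollary 1

(a) Attribute $k$ has the single neighbor $(\varnothing,N(k))$ if $|N(k)|\ge2$, and no neighbor otherwise. So (M) is equivalent to (R) and (D), and (U) then holds.

(b) Both conditions are vacuous. The matrix $\mathbf I_K$ with one added all-one row satisfies (C) and (R2).

(c) The simplicial attributes are the leaves, $\Gamma^*=\Gamma$, and all their constraints have order at most one. A cycle through $*$ violates (M). A cycle avoiding $*$ gives a critical set with two perfect matchings. If there is no cycle, any $r\ge1$ edges cover at least $r+1$ vertices, which gives (M). The bipartite graph is then a forest, which gives (U).

(d) Every attribute is simplicial, so the sufficiency proof does not need Lemma 2 and covers all competitors in $\mathcal T$. Necessity follows from $\mathcal T_G\subseteq\mathcal T$. ∎

## S.4 Proof of Theorem 2

For $N(k)=\{j\}$, condition (2) says that $p(W+k)/p(W)$ equals a constant $\rho$ for all $W\subseteq V_{\mathcal J\setminus\{j\}}$.

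Suppose this holds. Let $u_k=t$ be small, with all other coordinates zero. If $j\notin N(W)$, then $F_u(W,T)=p(W)(1+t\rho)^{\mathbb 1(j\in T)}$. If $j\in N(W)$, then $j\in T$ and $F_u(W,T)$ does not depend on $T$. So $u$ is a root, and Lemma 1(a) gives non-identifiability.

Conversely, suppose (2) fails for all such $k$. No attribute is detached, so by Lemma 1(b) it suffices to show that every root $u$ is zero.

Suppose $u_m\ne0$ for some $m$ with $|N(m)|\ge2$, and choose $m$ with $T=N(m)$ minimal. By (D), the support of $u$ within $V_T$ consists of $m$ and, for each $j\in T$, at most one attribute $k_j$ with $N(k_j)=\{j\}$.

Apply (S.5) with $W=\varnothing$ to the pairs $T\setminus\{j\}\subset T$ and $\varnothing\subset\{j\}$. Subtracting and dividing by $u_m$ gives
$$
p(\{m\})+u_{k_j}\,p(\{m,k_j\})=0,
$$
where the second term is absent if $k_j$ does not exist. So every $k_j$ exists and $u_{k_j}<0$. Fix $j$ and let $D=\{k_{j'}:j'\in T\setminus\{j\}\}$. By inclusion–exclusion, the left side above equals
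$$
\sum_{Z\subseteq D}(-u)^ZF_u(Z+m,T)>0,
$$
a contradiction.

Thus $u$ is supported on attributes with $N(k)=\{j\}$, at most one for each $j$. For such an attribute, (S.5) applied to $\mathcal J\setminus\{j\}\subset\mathcal J$ gives
$$
u_k\,p(W+k)=(\tau_j-1)\,p(W)\qquad(W\subseteq V_{\mathcal J\setminus\{j\}}).
$$
Since (2) fails, $u_k=0$. ∎

## S.5 Proof of Theorem 3

Conditions (C) and (R2) are necessary by the results recalled in Section 2.2. Assume them.

Suppose (D) holds and $N(k)=\{j\}$. If item $j$ requires all attributes, then (2) holds trivially. Otherwise full dependence excludes (2). The claim in this case follows from Theorem 2.

Suppose instead that $N(k)=N(l)$ with $k\ne l$. Consider the linear space defined by
$$
p(W+k+l)=2p(W+k)-p(W+l)\qquad(W\subseteq V\setminus\{k,l\}).
$$
It contains the uniform distribution. For $p$ in this space near that point, the vector with $u_k=1$, $u_l=-1/2$ and all other coordinates zero is a root.

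No conditional odds ratio is identically one on this space. For the pair $k,l$, the coordinate $p(W)$ is free. For any other pair, the four coordinates involved vary independently. So the space contains a fully dependent $p$ with a nonzero root. Tilting and Lemma 1(a) give a non-identifiable parameter whose attribute distribution is fully dependent. ∎
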